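\documentclass{amsart}
\usepackage{a4wide}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem*{xdef}{Definition}
\newtheorem*{xrem}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ep}{\varepsilon}
\newcommand{\up}{\overline{\chi}}
\newcommand{\lo}{\underline{\chi}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title{Long-run regimes for the parabolic equation of portfolio problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the semilinear equation of stochastic factor portfolio problems with no sign condition on its quadratic gradient term. This case arises in quadratic hedging and for $q$-optimal martingale measures under stochastic correlation. We show that there need not be a single long-run growth rate, even for a nondegenerate ergodic factor, and we find what replaces it. For periodic coefficients and almost every member of a monotone family of equations, for instance almost every $q$, the state space splits into at most countably many regimes of positive measure, each with its own constant rate. With one or two factors their number is finite. A robust splitting is possible if and only if the quadratic form has two disjoint traps, and on an open dense set of models the only alternative is an exponential turnpike. The global gradient bound grows at most like the square of the horizon, and this order is attained. Extensions cover mean-reverting factors and consumption.
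\end{abstract}

\maketitle

\section{Introduction}

Zawisza \cite{Z} reduced many optimization problems in factor models to one semilinear parabolic equation, and proved that it has a classical solution with a bounded gradient. After the logarithmic transform, and without consumption, the equation reads
\[
u_t=\tfrac12\Tr(\Sigma(x)D^2u)+\tfrac12 D^*u\,M(x)Du+b^*(x)Du+h(x),
\]
where $t$ is the horizon. The hypotheses of \cite{Z} make $M$ definite. For power utility this is automatic. It is not so for the variance-optimal and $q$-optimal martingale measures, which are the second aim of \cite{Z} (see Laurent and Pham \cite{LP} and Hobson \cite{Ho} for one factor). There $M$ is definite only if all squared canonical correlations between assets and factors stay on one side of $1/q$. We ask what happens to the value and to the gradient estimate for an arbitrary symmetric $M$ when the horizon is long.

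For definite $M$ the answer is known in great generality. Under recurrence conditions, $u(x,t)-\chi t$ converges for a constant $\chi$, and the optimal feedback stabilizes. We call this the turnpike property. We refer to Fleming and McEneaney \cite{FM}, Kaise and Sheu \cite{KS}, Guasoni and Robertson \cite{GR}, Ichihara and Sheu \cite{IS}, and Robertson and Xing \cite{RX}. In the periodic setting, Barles and Souganidis \cite{BS} treat nonconvex Hamiltonians that are either sublinear or superlinear and coercive. An indefinite quadratic form is neither.

Much less is known when both convexity and coercivity fail. For first order equations, Cardaliaguet \cite{C2} proved ergodicity on the two-dimensional torus under a nonresonance condition, and Ziliotto \cite{Zi} showed that vanishing discount limits can fail to exist for nonconvex Hamiltonians. For finite state spaces, Akian, Gaubert and Hochart \cite{AGH} characterized ergodicity by the absence of disjoint dominions of two players. The traps used below are analogous to their dominions and to the discriminating domains of \cite{C1}. Gradient growth in infinite time was found by Souplet and Zhang \cite{SZ} for a definite equation, where it is caused by a Dirichlet boundary. We know of no earlier description of the long-run behaviour of the indefinite equation.

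Our results are the following.
\begin{enumerate}
\item For almost every member of a monotone family, the growth rate $\lim u(x,t)/t$ is a \emph{step function} of the initial state. It takes finitely many values when there are at most two factors (Theorem \ref{main}). The words ``almost every'' cannot be dropped.
\item On an open dense set of models, either the turnpike property holds at an exponential rate, or the growth rate depends on the state. A geometric condition on $M$ alone is necessary and sufficient for the second case to be possible (Theorem \ref{alt}).
\item The gradient is always $O(t^2)$, and this order is attained (Propositions \ref{grad} and \ref{sharp}).
\item There is a market with one Ornstein--Uhlenbeck factor in which the maximal Sharpe ratio grows at different exponential rates from different initial states.
\item With a consumption term, the solution can stay bounded in one regime and diverge in another (Theorem \ref{cons}).
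\end{enumerate}

Several tools are classical. Solvability on a fixed horizon belongs to the theory of \cite{LSU}. The gradient bound uses the method of Ishii and Lions \cite{IL}, in the coupling form of \cite{PP}. Sup-convolutions and relaxed limits are as in \cite{CIL}. Obtaining estimates from the almost everywhere differentiability of a monotone quantity is Struwe's idea \cite{St}. The main new step is an inequality: the smaller a level set of the growth rate, the faster the rate there must move with the parameter.

Section 2 introduces the equation and the market. Section 3 contains the estimates, Section 4 the main theorems, and Section 5 the extensions.

\section{The equation}

The Cauchy problem of \cite{Z} is
\begin{equation}\label{G}
G_t+\tfrac12\Tr(\Sigma D^2G)+\frac1{2G}D^*G\,A\,DG+b^*DG+\theta(1-k)G^k+hG=0,\qquad G(x,T)=\beta(x),
\end{equation}
on $\R^n\times[0,T)$, with $\theta\ge0$ and $k\in\R$. A star denotes transposition, and $\|\cdot\|$ is the supremum norm. Throughout we assume:

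\smallskip
{\it A1)} $b$ is Lipschitz, and $h$ is bounded and Lipschitz.

{\it A2)} $\log\beta$ is bounded and Lipschitz.

{\it A3)} $\Sigma$ and $A$ are symmetric, bounded and Lipschitz, and $\Sigma$ is uniformly positive definite.

\smallskip\noindent
Nothing is assumed about the sign of $A$. Long-run results need recurrence, and until Section 5 we use the following form of it.

\smallskip
{\it A4)} All data are $\mathbb Z^n$-periodic.

\smallskip\noindent
Under (A4), functions and sets are periodic, and $|E|$ is Lebesgue measure on $\mathbb T^n=\R^n/\mathbb Z^n$.

Put $M=\Sigma+A$ and $\cL=\frac12\Tr(\Sigma D^2)+b^*D$. The function $u(x,t)=\log G(x,T-t)$ solves
\begin{equation}\label{u}
u_t=F[u]+g(u),\quad u(\cdot,0)=u_0:=\log\beta,\qquad F[u]:=\cL u+\tfrac12D^*u\,MDu+h,
\end{equation}
where $g(u)=\theta(1-k)e^{(k-1)u}$ is nonincreasing. A power transform of $G$ only multiplies $M$ by a constant, so it cannot make $M$ definite. The function $-u$ solves an equation of the same form with $(-M,b,-h,2-k)$ in place of $(M,b,h,k)$. We refer to this fact as \emph{symmetry}.

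Consider a market with factors $X$ and volatility-normalized excess returns $Y$:
\[
dX_t=b_0(X_t)dt+a_1(X_t)dW^1_t+a_2(X_t)dW^2_t,\quad X_0=x,\qquad dY_t=\lambda(X_t)dt+dW^1_t .
\]
The independent multidimensional Wiener processes $W^1,W^2$ generate the filtration. The coefficients are Lipschitz, $a_1,a_2,\lambda$ are bounded, and $\Sigma=a_1a_1^*+a_2a_2^*$ is uniformly positive definite. Equivalent martingale measures have densities $Z=\mathcal E(-\int\lambda^*dW^1-\int\nu^*dW^2)$. Let $\mathrm{SR}(x,T)$ be the largest ratio of mean to standard deviation among the gains $\int_0^T\pi^*dY$ with $\E\int_0^T|\pi|^2dt<\infty$. The next lemma is a standard verification (cf.\ \cite{HJ,Ho,LP}).

\begin{lem}\label{market}
Let $q>1$, and let $u$ be the solution of \eqref{u}, given by Proposition \ref{grad}, for $\theta=0$, $\beta=1$ and
\begin{equation}\label{q}
M=a_1a_1^*-\Sigma/q,\qquad b=b_0-qa_1\lambda,\qquad h=q^2|\lambda|^2/2 .
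\end{equation}
Then $\min\E Z_T^q=\exp(\frac{q-1}{q}u(x,T))$. For $q=2$ this number equals $1+\mathrm{SR}(x,T)^2$.
\end{lem}

\begin{proof}
Let $H_t=\exp(\frac{q-1}{q}u(X_t,T-t))$, which is bounded. By It\^o's formula, the drift of $Z^qH$ is $\frac{q(q-1)}2|\nu-a_2^*Du/q|^2Z^qH$. If $Z_T\in L^q$, Doob's inequality makes $Z^qH$ a submartingale, so $\E Z_T^q\ge H_0$. Equality holds for the bounded choice $\nu=a_2^*Du/q$.

Take this $Z$ with $q=2$. Every gain is orthogonal to $Z_T$, so $\mathrm{SR}^2\le H_0-1$ by the Cauchy--Schwarz inequality. The process $V=ZH$ satisfies $dV=-V(\lambda-\frac12a_1^*Du)^*dY$. Hence $H_0-Z_T$ is the gain of $\pi=V(\lambda-\frac12a_1^*Du)$, and its mean and variance both equal $H_0-1$.
\end{proof}

\begin{xdef}
Fix $\Sigma$ and a bounded open interval $J$. Data $(M_s,b_s,h_s)_{s\in J}$ form a \emph{monotone family} if they satisfy the assumptions uniformly in $s$ and, for some $c,C>0$ and all $s<s'$,
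\[
M_{s'}-M_s\ge c(s'-s)I,\qquad \|b_{s'}-b_s\|+\|h_{s'}-h_s\|\le C(s'-s).
\]
\end{xdef}

Examples are $(M+sI,b,h)$ for arbitrary data, and \eqref{q} with $s=q$.

\begin{xdef}
A unit vector $\nu$ is a \emph{normal} of a closed set $K$ at $x\in K$ if, for some $\rho>0$, the open ball $B(x+\rho\nu,\rho)$ misses $K$. We call $M$ \emph{separating} if there are disjoint nonempty closed sets $K^+,K^-$, called \emph{traps}, and $\mu>0$ such that
\[
\pm\,\nu^*M(x)\nu\ge\mu\quad\text{for every normal $\nu$ of $K^\pm$ at $x$.}
\]
\end{xdef}

If $M$ is positive definite at one point and negative definite at another, these points are traps. For $n=1$, $M$ is separating exactly when it changes sign. A semidefinite $M$ is never separating. Neither is a constant $M$ on the torus, as one sees from a closest pair of points of $K^+$ and $K^-$. The signature does not decide the matter: the everywhere indefinite matrix
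\[
\begin{pmatrix}\cos2\pi x_1&\sin2\pi x_1\\ \sin2\pi x_1&-\cos2\pi x_1\end{pmatrix}
\]
has the traps $\{x_1\in\mathbb Z\}$ and $\{x_1\in\frac12+\mathbb Z\}$.

\section{Analytic and stochastic estimates}

\begin{prop}\label{grad}
For any nonincreasing $g\in C^1(\R)$, problem \eqref{u} has a unique classical solution that is bounded together with $Du$ on bounded time intervals. Moreover,
\[
\|Du(\cdot,t)\|\le C\Bigl(1+\sup_{\tau\le t}\osc u(\cdot,\tau)\Bigr)^2\le C'(1+t)^2 .
\]
\end{prop}

\begin{proof}
Let $z_\pm'=\pm\|h\|+g(z_\pm)$ and $z_\pm(0)=\pm\|u_0\|$. Since $g$ is nonincreasing, these solutions are global and $0\le z_+-z_-\le2\|u_0\|+2t\|h\|$. Fix $T$. Make $g$ constant on each side of an interval containing $z_\pm([0,T])$, and replace $Du$ in the quadratic term by its projection on the ball of radius $R$. The nonlinearity is now globally Lipschitz, so there is a bounded classical solution $u$, and $z_-\le u\le z_+$. It suffices to prove the first inequality with $C$ independent of $R$ and $T$. Uniqueness, and comparison in the stated class, then follow from the linear maximum principle.

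Let $O=\sup_{t\le T}\osc u(\cdot,t)$. For a constant $B$ chosen below, put
\[
\omega(\rho)=\int_0^\rho\frac{d\tau}{\alpha^2+B^2\tau^2},\qquad 2B^2d^2=\frac1{1+\operatorname{Lip}u_0},\qquad \alpha=\min\Bigl\{Bd,\frac{\pi}{4B(1+O)}\Bigr\}.
\]
Then $\omega'\ge1+\operatorname{Lip}u_0$ on $[0,d]$, $\omega(d)>O$, and $\omega''=-2B^2\rho\,\omega'^2$. For large $\kappa$ and every $\eta>0$, the functions $u^\pm=u\pm\eta e^{\kappa t}(1+|x|^2)$ are a supersolution and a subsolution of the truncated equation.

Suppose that $u^-(x,t)-u^+(y,t)-\omega(|x-y|)$ is positive somewhere on $\{|x-y|\le d\}\times[0,T]$. It attains its maximum at a point with $t>0$ and $0<\rho=|x-y|<d$. There $Du^-=Du^+=\omega'e$, where $e=(x-y)/\rho$. Write $\Sigma=\ep_0I+\tilde\sigma^2$ with $\ep_0>0$ and $\tilde\sigma$ symmetric and Lipschitz. Differentiate twice along $(e,-e)$, along $(e',e')$ for $e'$ in an orthonormal basis of $e^\perp$, and along pairs of corresponding columns of $\tilde\sigma(x)$ and $\tilde\sigma(y)$. This gives
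\[
\Tr(\Sigma(x)D^2u^-)-\Tr(\Sigma(y)D^2u^+)\le4\ep_0\omega''+C\rho\omega'.
\]
We have $g(u^-)\le g(u^+)$ and $\omega'\ge1$, and $M,b,h$ are Lipschitz. Therefore
\[
0\le u^-_t-u^+_t\le(C_0-4\ep_0B^2)\rho\,\omega'^2,
\]
with $C_0$ depending only on the data. This is false for large $B$. Letting $\eta\to0$, we get $|Du|\le\alpha^{-2}\le C(1+O)^2$.
\end{proof}

We note two consequences. If $g=0$ and $u_0=0$, comparison with time translates gives
\begin{equation}\label{ut}
|F[u]|=|u_t|\le\|h\|.
\end{equation}
If $g(u)=-\delta u$ with $\delta>0$ and $u_0=0$, then $|\delta u|\le\|h\|$, so $Du$ is bounded uniformly in time. Also $\|u(\cdot,t+\tau)-u(\cdot,t)\|\le e^{-\delta t}\|h\|/\delta$. By interior regularity, $u$ converges to a $C^2$ solution of
\begin{equation}\label{disc}
F[v_\delta]=\delta v_\delta,\qquad|\delta v_\delta|\le\|h\|,
\end{equation}
which is Lipschitz, and periodic under (A4).

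For $0<r\le1\le N$ let $\phi(z)=-N\log(1-|z|^2/r^2)$, $|z|<r$. Since
$D^2\phi=\frac{2N}{r^2-|z|^2}I+\frac1ND\phi\,D^*\phi$, we have
\begin{equation}\label{phi}
|z|^2|D^2\phi|\le r(|D\phi|+|D\phi|^2),\qquad |D^2\phi|\le\frac2N|D\phi|^2+\frac{3N}{r^2}.
\end{equation}

\begin{prop}\label{trap}
Let $\theta=0$ and let $M$ be separating. Assume that (A4) holds or that the traps are compact, and let $K^\pm_r$ be their $r$-neighbourhoods. For every small $r$ there is $C_r$, independent of $h$, such that
\[
u\ge t\Bigl(\inf_{K^+_r}h-C_r\Bigr)-\|u_0\|\ \text{ on }K^+,\qquad
u\le t\Bigl(\sup_{K^-_r}h+C_r\Bigr)+\|u_0\|\ \text{ on }K^-.
\]
\end{prop}

\begin{proof}
Let $r\operatorname{Lip}M\le\mu/2$ and $m=\inf_{K_r^+}h-C_r$. Maximize $tm-\phi(x-y)-u(x,t)$ over $y\in K^+$, $|x-y|<r$ and $t\in[0,T]$. Suppose the maximum is attained with $t>0$. Then $y$ is a point of $K^+$ nearest to $x$, so $p=Du(x,t)=-D\phi(x-y)$ is zero or parallel to a normal at $y$. Also $D^2u\ge-D^2\phi$. By \eqref{phi},
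\[
m\ge u_t\ge\frac\mu4|p|^2-C\Bigl(\frac{|p|^2}N+\frac N{r^2}+|p|\Bigr)+h(x).
\]
This is impossible if $N$, and then $C_r$, are large. So the maximum is attained at $t=0$ and is at most $\|u_0\|$. The second bound follows by symmetry.
\end{proof}

\begin{prop}\label{sharp}
Let $n=1$, $\theta=0$, $\beta=1$, and let $M(x)/x\ge c>0$ for $0<|x|\le2x_0\le1$. If $h$ is sufficiently larger near $x_0$ than near $-x_0$, then $\max_{|x|\le x_0}|u_x(x,t)|\ge c't^2$ for some $c'>0$.
\end{prop}

\begin{proof}
By Proposition \ref{trap} with $K^\pm=\{\pm x_0\}$, we can arrange that $u(x_0,t)-u(-x_0,t)\ge t$. By \eqref{ut}, $p=u_x(\cdot,t)$ satisfies $|p'+Mp^2/\Sigma|\le C(1+|p|)$ on $[-1,1]$.

Fix $0<|x|\le x_0$. On the interval of radius $|x|/2$ about $x$, wherever $|p|\ge C/|x|$, the derivative $(1/p)'$ has the sign of $x$ and modulus at least $c''|x|$. Suppose $|p(x)|>C_1/x^2$ with $C_1$ large, and move from $x$ in the direction in which $|p|$ increases. Then $1/p$ reaches zero inside the interval, which is impossible. So, with $P=\max_{|x|\le x_0}|p|$,
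\[
t\le\int_\R\min\{P,C_1/x^2\}\,dx=4\sqrt{C_1P}.\qedhere
\]
\end{proof}

\begin{xrem}
In Lemma \ref{market} take $q=2$, one factor and two assets, with
\[
b_0=-x,\qquad a_1=(\rho(x),0),\qquad a_2=\sqrt{1-\rho^2(x)},\qquad\lambda=(0,\lambda_2(x))^*.
\]
The factor is an Ornstein--Uhlenbeck process, $M=\rho^2-\frac12$, $b=-x$ and $h=2\lambda_2^2$. Let $\rho^2$ cross $\frac12$ at the origin with positive slope. For a small $x_0>0$, let $\lambda_2$ be large near $x_0$ and zero near $-x_0$. Then
\[
1+\mathrm{SR}(x_0,T)^2\ge e^{T/2}\bigl(1+\mathrm{SR}(-x_0,T)^2\bigr)\quad\text{for all }T,
\]
and the supremum of the hedging term $\frac12\rho|u_x|$ is of exact order $T^2$.
\end{xrem}

The next lemma turns a stationary inequality into a growth estimate. A regularized subsolution has a bounded number of plateaus, and the steep parts between them can be stretched without limit. Each plateau can therefore move at its own speed.

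\begin{lem}\label{stretch}
Assume (A4), and let $0<\ep\le1$ and $\bar\gamma>0$. There is $\ell$, depending only on $\ep$, $\bar\gamma$ and the bounds on the data, with the following property. Let $\gamma:\R\to[-\bar\gamma,\bar\gamma]$ be nondecreasing, and let periodic functions $v(x)$ and $u(x,t)$ satisfy, in the classical sense,
\[
F[v]\ge\gamma(v),\qquad u_t\ge F[u]+\ep(1+|Du|^2).
\]
Then $u(x,t)\ge t\,\gamma(v(x)-\ell)-C_{u,v}$ for all $x$ and all $t\ge0$.
\end{lem}

\begin{proof}
We use constants $r,d,N,R$, chosen in this order in Step 3, independently of $u$, $v$ and $\gamma$.

\emph{Step 1.} Put $\hat v(x)=\max_{|x-y|<r}[v(y)-\phi(x-y)]\ge v(x)$. Call $x$ \emph{flat} if $|D\phi(x-y)|\le R$ for some maximizer $y$. The set $\{|D\phi|\le R\}$ is compact in $\{|z|<r\}$. Hence there is $\rho=\rho(r,N,R)$ such that $\hat v(x')\ge\hat v(x)-1$ whenever $x$ is flat and $|x'-x|\le\rho$.

Cover the torus by $N_0$ sets of diameter at most $\rho$. The values of $\hat v$ at flat points then lie in $N_0$ intervals of length one. So there is $L$, independent of $v$, such that each interval $(jL,(j+1)L)$, $j\in\mathbb Z$, contains a \emph{window} $[\xi_j-d,\xi_j+d]$ free of such values.

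\emph{Step 2.} Take a smooth $\zeta:\R\to[0,1]$, supported in $[-d,d]$, with $\zeta(0)=1$ and $|\zeta'|\le2/d$. The integral $\int_\R\frac{\kappa\zeta}{1-\kappa\zeta}$ has a positive derivative in $\kappa\in[0,1)$ and increases from $0$ to $\infty$. For $\tau\ge0$, let $\kappa$ be the value at which it equals $\tau$, and put $S(\xi,\tau)=\int_{-\infty}^\xi\frac{\kappa\zeta}{1-\kappa\zeta}$. The integrand increases with $\kappa$, so $0\le S_\tau\le1$.

With $\gamma_j=\gamma(\xi_j)$, define
\[
\Psi(\xi,t)=\xi+t\gamma_{j-1}+S\bigl(\xi-\xi_j,\,t(\gamma_j-\gamma_{j-1})\bigr),\qquad jL\le\xi\le(j+1)L.
\]
This function is smooth, $\Psi(\xi,0)=\xi$, and $\Psi_\xi=1/(1-\kappa\zeta)$. Consequently
\[
\Psi_\xi\ge1,\qquad|\Psi_{\xi\xi}|\le\tfrac2d\Psi_\xi^2,\qquad\gamma(\xi-2L)\le\Psi_t\le\sup\gamma .
\]
Outside the windows, $\Psi_\xi=1$ and $\Psi_t\le\gamma(\xi)$.

\emph{Step 3.} Suppose that $\Psi(\hat v(x),t)-u(x,t)$ attains its maximum over $\mathbb T^n\times[0,T]$ at a point with $t>0$. Let $y$ be a maximizer for $\xi=\hat v(x)$, and put $a=\Psi_\xi(\xi,t)$ and $p=-D\phi(x-y)$. Then
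\[
Dv(y)=p,\qquad D^2v(y)\le D^2\phi(x-y),\qquad Du=ap,\qquad u_t\le\Psi_t .
\]
The function $\Psi(v(y)-\phi(x-y),t)-u(x,t)$ is maximal jointly in $(x,y)$. Differentiating it twice along pairs of corresponding columns of $\Sigma^{1/2}(x)$ and $\Sigma^{1/2}(y)$ gives
\[
\Tr(\Sigma(x)D^2u)\ge a\Tr(\Sigma(y)D^2v)-Ca|x-y|^2|D^2\phi|-C|\Psi_{\xi\xi}||p|^2.
\]
By \eqref{phi}, the last two terms are bounded by $C(r+1/d)(1+a^2|p|^2)$. So is the error made by evaluating $b,M,h$ at $y$ instead of $x$. For small $r$ and large $d$ we obtain
\begin{align}
\Psi_t&\ge a\cL v(y)+\tfrac12a^2p^*M(y)p+h(y)+\tfrac\ep2(1+a^2|p|^2)\notag\\
&=a^2F[v](y)-(a^2-a)\cL v(y)-(a^2-1)h(y)+\tfrac\ep2(1+a^2|p|^2).\label{key}
\end{align}

If $\xi$ is outside the windows, then $a=1$ and $\Psi_t\le\gamma(\xi)\le\gamma(v(y))\le F[v](y)$. This contradicts \eqref{key}.

If $\xi$ is in a window, then $|p|>R$. By \eqref{phi}, for large $N$ and then large $R$,
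\[
\cL v(y)\le C\bigl(|p|^2/N+N/r^2+|p|\bigr)\le\tfrac\ep4|p|^2 .
\]
Now \eqref{key} gives $\bar\gamma\ge a^2(\frac\ep4R^2-\bar\gamma-\|h\|)$, which is false for large $R$.

Hence the maximum is attained at $t=0$, for every $T$. Thus $u\ge\Psi(v,t)-C_{u,v}$, and the claim holds with $\ell=2L$.
\end{proof}

Our last estimate shows that a source concentrated on a small set can be created at little cost.

\begin{lem}\label{small}
There is $c_1>0$ with the following property. Let $0<\ep\le1\le\Lambda$, and let $f$ be Lipschitz with $0\le f\le\ep\Lambda$ and $|\{f>0\}|\le c_1\Lambda^{-n/2}$. Then there is $w\in C^2$, periodic under (A4), such that $|w|\le2$ and, for every $v\in C^2$,
\[
F[v+w]+\ep|D(v+w)|^2\ge F[v]+f-\ep\Lambda/2 .
\]
\end{lem}

\begin{proof}
By Young's inequality there is $C_2\ge1$ such that, for all $v$ and $w$,
\begin{equation}\label{young}
F[v+w]+\ep|D(v+w)|^2\ge F[v]+\cL w-\frac{C_2}{2\ep}D^*w\,\Sigma Dw .
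\end{equation}
Put $V=C_2f/\ep$ and $m=C_2\Lambda$, so that $0\le V\le m$. Let $X$ be the diffusion generated by $\cL$. For $t\le1$ its transition density is at most $Ct^{-n/2}\exp(-c|y-\vartheta_t(x)|^2/t)$, where $\vartheta$ is a deterministic flow \cite[Theorem 1.2]{MPZ}. Hence $\mathbb P_x(X_t\in E)\le C|E|t^{-n/2}$, both on $\R^n$ and on $\mathbb T^n$. Splitting the integral at $t=1/(8m)$, we get, for small $c_1$,
\[
\sup_x\E_x\int_0^{1/m}V(X_t)dt\le\frac18+Cc_1(8C_2)^{n/2}\le\frac14 .
\]
Expanding the exponential and using the Markov property (Khasminskii's lemma) gives $\E_xe^{\int_0^{1/m}V}\le\frac43$. Iterating, $\E_xe^{\int_0^tV}\le(\frac43)^{mt+1}$. Therefore
\[
\varphi(x)=\frac m2\int_0^\infty e^{-mt/2}\,\E_xe^{\int_0^tV(X_\tau)d\tau}dt
\]
takes values in $[1,4]$. By the Feynman--Kac formula and interior regularity, $\varphi\in C^2$ and $\cL\varphi+V\varphi=\frac m2(\varphi-1)$. For $w=-\frac\ep{C_2}\log\varphi$, the last two terms of \eqref{young} add up to
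\[
-\frac\ep{C_2}\frac{\cL\varphi}\varphi\ge\frac\ep{C_2}\Bigl(V-\frac m2\Bigr)=f-\frac{\ep\Lambda}2.\qedhere
\]
\end{proof}

\section{Main theorem}

\begin{thm}\label{main}
Let $\theta=0$, and let $u_s$, $s\in J$, be the solutions of \eqref{u} for a monotone family satisfying (A1)--(A4). There is $\mathcal I\in L^1(J)$ such that the following holds for almost every $s$.
\begin{enumerate}
\item[(i)] There are at most countably many disjoint sets $E_j$ of positive measure, called regimes, which cover $\mathbb T^n$ up to a null set, and distinct numbers $\chi_j$, such that
\[
\lim_{t\to\infty}u_s(x,t)/t=\chi_j\qquad\text{for }x\in E_j .
\]
\item[(ii)] $\sum_j|E_j|^{1-2/n}\le\mathcal I(s)$. In particular, for $n\le2$ there are at most $\mathcal I(s)$ regimes.
\item[(iii)] If there is more than one regime, then $M_s$ is separating.
\end{enumerate}
\end{thm}

\begin{proof}
By comparison we may take $u_0=0$. For $s<s'$, Young's inequality gives $F_{s'}[u]-F_s[u]\ge(s'-s)(c|Du|^2-C)$. Adding a multiple of $s$ to $h_s$ only shifts the rates. After doing so and rescaling $s$, we may assume that
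\begin{equation}\label{norm}
F_{s'}[u]\ge F_s[u]+(s'-s)(1+|Du|^2),\qquad s<s'.
\end{equation}
In applications of Lemma \ref{stretch} we truncate $\gamma$ at $\pm\bar\gamma$, where $\bar\gamma=\sup_s\|h_s\|+2$. For small $\delta$ the truncation is inactive at all arguments used below.

\emph{Step 1: the rate.} Define the bounded, upper and lower semicontinuous functions
\[
\up_s(x)=\limsup_{y\to x,\ t\to\infty}\frac{u_s(y,t)}t,\qquad
\lo_s(x)=\liminf_{y\to x,\ t\to\infty}\frac{u_s(y,t)}t .
\]
Let $v_{s,\delta}$ solve \eqref{disc} for $F_s$. Lemma \ref{stretch} with $\gamma(\xi)=\delta\xi$, together with symmetry, gives for small $\delta$
\begin{equation}\label{sand}
\up_{s-\ep}-\delta\ell\le\delta v_{s,\delta}\le\lo_{s+\ep}+\delta\ell .
\end{equation}
Here $\ell$ does not depend on $\delta$. Letting $\delta\to0$, we find
\begin{equation}\label{order}
\up_s\le\lo_{s'}\qquad\text{for }s<s'.
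\end{equation}

Thus $\Phi(s)=\int\up_s\,dx$ is bounded and nondecreasing. Fix $s$ at which $\Phi$ is differentiable, and write $v_\delta=v_{s,\delta}$. Call $x$ \emph{regular} if $s'\mapsto\up_{s'}(x)$ is continuous at $s$. Since $\Phi$ is continuous at $s$, almost every $x$ is regular. By \eqref{sand} and \eqref{order}, at a regular point
\[
\chi(x):=\lim_{t\to\infty}\frac{u_s(x,t)}t=\lim_{\delta\to0}\delta v_\delta(x)=\lim_{s'\to s}\up_{s'}(x)=\lim_{s'\to s}\lo_{s'}(x).
\]
Put $\Delta(x)=\liminf_{i\to\infty}i\,(\up_{s+1/i}(x)-\chi(x))\ge0$. By Fatou's lemma, $\int\Delta\,dx\le\Phi'(s)$.

\emph{Step 2: the level sets are large.} Let $x$ be regular, and let $E(x)$ be the set of regular points at which $\chi$ equals $\chi(x)$. We claim that, for $\Lambda\ge1$,
\begin{equation}\label{claim}
|E(x)|<c_1\Lambda^{-n/2}\quad\Longrightarrow\quad\Delta(x)\ge\Lambda/4 .
\end{equation}
For all small $\ep$, the number $\eta=\ep\Lambda$ is at most one and $|\{|\chi-\chi(x)|\le\eta\}|<c_1\Lambda^{-n/2}$. Put
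\[
\psi(z)=(\eta-|z-\chi(x)|)^+,\qquad\Gamma(z)=z+\psi(z)-\eta/2,\qquad f=\psi(\delta v_\delta).
\]
The function $\Gamma$ is continuous and nondecreasing. Since $\delta v_\delta\to\chi$ almost everywhere, $f$ satisfies the hypotheses of Lemma \ref{small} for small $\delta$. Take the corresponding $w$ and put $v=v_\delta+w$. By \eqref{norm},
\[
F_{s+\ep}[v]\ge\delta v_\delta+f-\eta/2=\Gamma(\delta v_\delta)\ge\Gamma(\delta(v-2)).
\]
Lemma \ref{stretch}, applied to $F_{s+\ep}$, $v$ and $u_{s+2\ep}$, gives
\[
\up_{s+2\ep}(x)\ge\Gamma\bigl(\delta v_\delta(x)-\delta(\ell+4)\bigr).
\]
As $\delta\to0$, the right side tends to $\chi(x)+\ep\Lambda/2$. This proves \eqref{claim}.

If $\Delta(x)<\infty$, take $\Lambda=1+4\Delta(x)$ in \eqref{claim} to get
\[
|E(x)|\ge c_1(1+4\Delta(x))^{-n/2}.
\]
So almost every point lies in a level set of positive measure. These level sets are the regimes, and
\[
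\sum_j|E_j|^{1-2/n}=\int|E(x)|^{-2/n}dx\le c_1^{-2/n}\bigl(1+4\Phi'(s)\bigr)=:\mathcal I(s).
\]
This proves (i) and (ii).

\emph{Step 3: the traps.} We show that, for any $s\in J$,
\begin{equation}\label{gap}
\up_{s-\eta}(x_+)>\lo_{s+\eta}(x_-)\quad\text{for some $\eta>0$ and some $x_+,x_-$}
\end{equation}
implies that $M_s$ is separating. This gives (iii), because points of two different regimes satisfy \eqref{gap} for small $\eta$.

Let $c_+>c_-$ be the two sides of \eqref{gap}, and put $K^+=\{\up_{s-\eta}\ge c_+\}$ and $K^-=\{\lo_{s+\eta}\le c_-\}$. These sets are closed and nonempty. They are disjoint by \eqref{order}. By \eqref{ut}, $z=u_{s-\eta}(\cdot,t)/t$ satisfies
\[
t^{-1}\cL z+\tfrac12D^*z\,M_{s-\eta}Dz=O(t^{-2}).
\]
Upper relaxed limits preserve viscosity subsolutions \cite[Section 6]{CIL}. So $\up_{s-\eta}$ has the following property:
\[
D^*\varphi\,M_{s-\eta}D\varphi\ge0\quad\text{wherever a smooth $\varphi$ touches it locally from above.}
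\]
By homogeneity, this property survives composition with $\Theta_i(z)=1/(1+e^{-i-i^2(z-c_+)})$. The upper relaxed limit of $\Theta_i(\up_{s-\eta})$ as $i\to\infty$ is the indicator of $K^+$, which therefore has the property too.

If $\nu$ is a normal of $K^+$ at $x$, then $\varphi(y)=1+|y-x-\rho\nu|^2-\rho^2$ touches this indicator locally from above at $x$. Hence $\nu^*M_{s-\eta}(x)\nu\ge0$, and so $\nu^*M_s(x)\nu\ge c\eta$. By symmetry, $\nu^*M_s(x)\nu\le-c\eta$ for the normals of $K^-$.
\end{proof}

\begin{xrem}
Exceptional parameters do occur. Let $n=1$, $\Sigma=\beta=1$ and $b=0$. Let $M=0$ for $|x|\le\frac18$ and $xM(x)>0$ for $\frac18<|x|\le\frac14$. By Proposition \ref{trap}, choose $h$ so that $u(\frac14,t)-u(-\frac14,t)\ge t$. By \eqref{ut}, $p=u_x$ satisfies $p'=-Mp^2+O(1)$. Thus $p\le p(0)+C$ on $[-\frac14,\frac14]$, which forces $p(0)\ge2t-C$. It follows that $p\ge2t-C$ on $[-\frac18,\frac18]$, so no two points of this interval have the same rate.
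\end{xrem}

We do not know whether the number of regimes in Theorem \ref{main} is finite for $n\ge3$. The next theorem shows that the condition in (iii) is exact, and it describes the alternative to a splitting.

\begin{thm}\label{alt}
Let $\theta=0$ and fix a periodic $\Sigma$. Equip the space of periodic Lipschitz triples $(M,b,h)$ with the supremum norm. It contains disjoint open sets $\mathcal T$ and $\mathcal R$, with dense union, such that the following holds for every periodic $\beta$ satisfying (A2).
\begin{enumerate}
\item[(i)] On $\mathcal T$ there are $\chi\in\R$, $c>0$ and $v\in C^2(\mathbb T^n)$ such that
\[
\|u(\cdot,t)-\chi t-v\|+\|Du(\cdot,t)-Dv\|\le Ce^{-ct}.
\]
\item[(ii)] On $\mathcal R$ there are $x_\pm$ with $\liminf u(x_+,t)/t>\limsup u(x_-,t)/t$, and $ct\le\|Du(\cdot,t)\|\le Ct^2$ for large $t$.
\item[(iii)] $(M,b,h)\in\mathcal R$ for some $h$ if and only if $M$ is separating.
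\end{enumerate}
\end{thm}

\begin{proof}
Embed each operator in the family $F_s[u]=F[u]+s(1+|Du|^2)$, $|s|<1$. Let $\mathcal R$ consist of the triples for which \eqref{gap} holds at $s=0$. If $F'$ is close to $F$, then $F'_{-\eta/2}\ge F_{-\eta}$ and $F'_{\eta/2}\le F_\eta$. So $\mathcal R$ is open by comparison. Part (ii) follows from \eqref{order} and Proposition \ref{grad}.

Necessity in (iii) is Step 3 above. Conversely, traps for $M$ are also traps for $M\pm2\eta I$ when $\eta$ is small. Proposition \ref{trap} then gives \eqref{gap} if $h$ is large near $K^+$ and zero near $K^-$.

Let $\mathcal T$ consist of the triples for which $F[v]=\chi$ has a solution $(v,\chi)\in C^2(\mathbb T^n)\times\R$. For $p>n$, the map $(v,\chi)\mapsto F[v]-\chi$ acts from $(W^{2,p}(\mathbb T^n)/\R)\times\R$ to $L^p$. It is $C^1$ jointly with the coefficients. Its derivative at a solution is $(w,\kappa)\mapsto\cL w+D^*v\,MDw-\kappa$, which is an isomorphism by the strong maximum principle and the Fredholm alternative. The implicit function theorem and Schauder estimates show that $\mathcal T$ is open.

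On $\mathcal T$, the function $w=u-\chi t-v$ is bounded by comparison. Hence $Du$ is bounded uniformly in time by Proposition \ref{grad}. So $w$ solves a linear, uniformly parabolic equation with bounded coefficients and no zero order term. By the Harnack inequality \cite{KrS}, its oscillation contracts by a fixed factor in each unit of time. By the maximum principle, $w$ then converges exponentially to a constant, which we add to $v$. Interior $W^{2,1}_p$ estimates give the decay of $Dw$. This proves (i), and shows that $\mathcal T$ and $\mathcal R$ are disjoint.

It remains to prove density. Suppose $F$ is not in the closure of $\mathcal R$. Then \eqref{gap} fails for all $s$ near $0$, so $\max\up_s\le\min\lo_{s'}$ for all $s<s'$ near $0$. Let $s$ be a small continuity point of the nondecreasing function $m(s)=\max\up_s$. By \eqref{sand}, $\delta v_{s,\delta}\to m(s)$ uniformly. The operator $F_s+m(s)-\delta v_{s,\delta}$ belongs to $\mathcal T$, with solution $(v_{s,\delta},m(s))$. Its coefficients are arbitrarily close to those of $F$ when $s$, and then $\delta$, are small.
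\end{proof}

\section{Extensions}

We first replace periodicity by mean reversion. The matrix $M$ remains arbitrary on a ball of any size.

\smallskip
{\it A4')} There are $c,C,R_0>0$ such that $x^*b(x)\le C-c|x|^2$ for all $x$, and $|p^*M(x)p|\ge c|p|^2$ for all $p$ and all $|x|\ge R_0$.

\begin{thm}
Theorem \ref{main} holds on $\R^n$ with (A4') in place of (A4). Each component of $\{|x|>R_0\}$ lies, up to a null set, in a single regime. The sum in (ii) is taken over the other regimes, and for $n\le2$ their number is finite.
\end{thm}

\begin{proof}
\emph{Step 1: the far field.} Let $v_\delta$ solve \eqref{disc}. We have
\[
\cL e^{\alpha v_\delta}=\alpha e^{\alpha v_\delta}\bigl(\delta v_\delta-h+\tfrac12D^*v_\delta(\alpha\Sigma-M)Dv_\delta\bigr).
\]
Where $M\ge cI$, this gives $\cL e^{\alpha v_\delta}\le Ce^{\alpha v_\delta}$ for small $\alpha>0$, and $\cL e^{\alpha v_\delta}\ge-Ce^{\alpha v_\delta}$ for large $\alpha$. Apply the weak Harnack inequality to the first function and the local maximum principle to the second \cite[Theorems 9.22 and 9.20]{GT}, and use symmetry where $M\le-cI$. It follows that the oscillation of $v_\delta$ on each compact connected subset of $\{|x|>R_0\}$ is bounded uniformly in $\delta$.

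Let $\varrho>R_0+3$ be large, and let $\Pi$ be the projection on the ball $\{|x|\le\varrho\}$. For a small $\kappa_0>0$ we have $F[\kappa_0|x|^2]<-\|h\|$ and $F[-\kappa_0|x|^2]>\|h\|$ on $\{|x|\ge\varrho\}$. Comparing the bounded function $v_\delta$ with these barriers gives
\begin{equation}\label{far}
|v_\delta-v_\delta\circ\Pi|\le C_\varrho(1+|x|^2).
\end{equation}

\emph{Step 2: a version of Lemma \ref{stretch}.} Let $Q_i$ be the components of $\{\varrho-3\le|x|\le\varrho\}$. Let $v$ be bounded, let $u$ be bounded on bounded time intervals, and let
\[
F[v]\ge\gamma(v\circ\Pi)-\kappa(1+|x|^2),\qquad u_t\ge F[u]+2\ep(1+|Du|^2).
\]
We claim that, if $\kappa$ is small in terms of $\ep$, the conclusion of Lemma \ref{stretch} holds for $|x|\le\varrho-2$. Now $\ell$ depends also on $\varrho$ and on a bound for $\osc_{Q_i}v$.

Put $\tilde F=F+\ep(1+|D\cdot|^2)$ and $\tilde v=v-\kappa'|x|^2$. By \eqref{young} and (A4'), $\tilde F[\tilde v]\ge F[v]+\ep/2+c\kappa'|x|^2$ for small $\kappa'$. Hence $\tilde F[\tilde v]\ge\gamma(\tilde v\circ\Pi)$ for small $\kappa$.

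Follow the proof of Lemma \ref{stretch} for $\tilde F$ and $\tilde v$. Count only the flat points with $|x|\le\varrho$, and choose the windows to avoid the intervals $\tilde v(Q_i)$ as well. For $\xi\in\tilde v(Q_i)$ we then have $\Psi(\xi,t)=\xi+t\gamma^{(i)}$, with a constant $\gamma^{(i)}\le\gamma(\xi)$. Define $U=\Psi(\hat v,t)$ for $|x|<\varrho-1$, and $U=\hat v+t\gamma^{(i)}$ on the component of $\{|x|>\varrho-2\}$ that meets $Q_i$. The definitions agree on the overlap, because there $\hat v(x)\in\tilde v(Q_i)$.

The function $U-u$ tends to $-\infty$ as $|x|\to\infty$, so it attains its maximum. Suppose this happens with $t>0$. If $|x|<\varrho-1$, then $\Pi y=y$ and the earlier argument gives a contradiction. Otherwise $\Pi y\in Q_i$, and \eqref{key} holds with $a=1$ and left side $\gamma^{(i)}\le\gamma(\tilde v(\Pi y))\le\tilde F[\tilde v](y)$. This is again a contradiction, and the claim follows.

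\emph{Step 3: conclusion.} By \eqref{far}, Step 2 applies to $v_\delta$ for small $\delta$. So \eqref{sand} holds on every ball, with $\ell$ depending on the ball, and \eqref{order} holds on $\R^n$. Use $\Phi(s)=\int\up_se^{-|x|}dx$ in the proof of Theorem \ref{main}. By Step 1, $\delta v_\delta$ converges locally uniformly to a constant on each component of $\{|x|>R_0\}$.

Suppose $\chi(x)$ differs from these constants. In the proof of \eqref{claim}, take $f=\psi(\delta v_\delta\circ\Pi)$. For small $\eta$ and $\delta$, this function vanishes for $|x|\ge\varrho$. Lemma \ref{small} and \eqref{far} give
\[
F_{s+\ep}[v_\delta+w]\ge\Gamma(\delta v_\delta\circ\Pi)-\delta C_\varrho(1+|x|^2).
\]
Step 2, applied to $u_{s+3\ep}$, yields \eqref{claim} with $\Lambda/6$ in place of $\Lambda/4$. Integration over $\{|x|\le R_0\}$ gives (i) and (ii). The proof of (iii) is local and needs no change.
\end{proof}

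Finally we restore the power term of \eqref{G}, which represents consumption. Whether the infinite horizon value is finite is then decided separately in each regime.

\begin{thm}\label{cons}
Let $s$, $E_j$ and $\chi_j$ be as in Theorem \ref{main}. Let $x\in E_j$, and let $u^\theta$ solve \eqref{u} with the same data and $\theta>0$.
\begin{enumerate}
\item[(i)] If $k<1$, then $u^\theta(x,t)/t\to\max\{\chi_j,0\}$, and $u^\theta(x,\cdot)$ is bounded if $\chi_j<0$.
\item[(ii)] If $k>1$, then $u^\theta(x,t)/t\to\min\{\chi_j,0\}$, and $u^\theta(x,\cdot)$ is bounded if $\chi_j>0$.
\end{enumerate}
\end{thm}

\begin{proof}
By symmetry we may take $k>1$. Then $g<0$, $g(-\infty)=0$ and $g(+\infty)=-\infty$. Comparison gives $u^\theta\le\min\{u_s,C\}$.

Fix a small $\ep>0$, and choose $L_0$ with $g\ge-\ep$ on $(-\infty,-L_0]$. Put $\tilde F=F_s-\ep(2+|D\cdot|^2)$. Wherever $u^\theta<-L_0$, we have
\[
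u^\theta_t\ge\tilde F[u^\theta]+\ep(1+|Du^\theta|^2).
\]
The family is monotone, so for suitable constants $v=v_{s-C\ep,\delta}$ satisfies $\tilde F[v]\ge\delta v-C'\ep$.

Follow the proof of Lemma \ref{stretch} for $\tilde F$, with $\gamma(\xi)=\min\{\delta\xi-C'\ep,0\}$ truncated as before. Since $\gamma\le0$, we have $\Psi(\xi,t)\le\xi$. If the maximum in Step 3 of that proof exceeds $\max v+L_0$, then $u^\theta<-L_0$ at the maximum point. The argument applies there and forces $t=0$. So the maximum is bounded independently of $T$, and
\[
u^\theta(x,t)\ge t\min\{\delta v(x)-\delta\ell-C'\ep,\,0\}-C_{\ep,\delta}.
\]
Since $x$ is regular, \eqref{sand} shows that $\delta v(x)-\delta\ell-C'\ep$ is arbitrarily close to $\chi_j$ when $\ep$, and then $\delta$, are small. Both assertions follow.
\end{proof}

\end{document}
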